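# Optimal Target Following over Symmetric Cones: A Full Newton Step Algorithm and Matching Short-Step Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to absolute constants, the worst-case number of short interior-point steps needed to pass from one weighted center $x\circ s=v^2$ of a symmetric cone program to another. The answer is an explicit function of the two targets. It is valid for every symmetric cone and all targets in its interior, commuting or not. A target-following algorithm with full Newton steps attains it, and the lower bound holds for every feasible short-step method, whatever its directions. We also find the exact worst-case order for solving the problem by short steps from an arbitrary strictly feasible pair. Finally, on a second-order cone program we prove matching lower bounds for long straight steps that stay near a weighted path or preserve the order of the weights, under stated conditions on the weights.

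**Keywords** Symmetric cone optimization · Target-following · Full Newton step · Lower complexity bounds

**Mathematics Subject Classification** 90C51 · 90C25 · 90C60

## 1 Introduction

Let $\mathcal K$ be the cone of squares of a Euclidean Jordan algebra $(\mathcal J,\circ)$ of rank $r$, with $\langle x,s\rangle=\mathrm{Tr}(x\circ s)$. We study the problems

$$\min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\in\mathcal K\}.$$

Both are assumed strictly feasible, and $A$ may have no rows. We suppress $y$. The *weighted center* of a *target* $v\in\operatorname{int}\mathcal K$ is the strictly feasible pair $(x,s)$ with

$$x\circ s=v^2. \tag{1.1}$$

Target-following methods were introduced for linear optimization (LO) by Mizuno [14] and Jansen et al. [11]. They allow an algorithm to start far from the central path. Kheirfam [12], building on Darvay [5], proposed such a method for symmetric cones. He used the proximity measure $\|\bar v-v\|_F/\lambda_{\min}(\bar v)$ and stated the iteration bound

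$$O\Big(\sqrt r\,\frac{\lambda_{\max}(v^0)}{\lambda_{\min}(v^0)}\log\frac{\|v^0\|_F^2}{\epsilon}\Big). \tag{1.2}$$

His analysis replaces (1.1) by its Nesterov-Todd (NT) scaled form, through an equivalence stated only for multiples of the identity $e$. We work with (1.1) itself and use none of the convergence results of [12].

Other target sequences give better bounds. In LO, weighted centers can be reached in a number of steps of order $\sqrt r$ times the logarithm of a ratio of weights [2, 11]. Chua [3, 4] obtained centering bounds of this kind for semidefinite and symmetric cone optimization, with a different notion of weighted center. Path-following bounds in terms of a barrier gap are given in [6]. More recently, E.-Nagy, Nesterov and Rigó [7] treated products of symmetric cones with one weight per cone, and Mohammad-Nezhad, Sampourmahani and Terlaky [15] studied the paths of (1.1) for weights near a multiple of the identity.

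On the side of lower bounds, Nesterov and Todd [19] measured short-step methods by length in the barrier metric. They showed that the primal-dual central path is within a factor $\sqrt2$ of a geodesic. To our knowledge, no matching bounds were known for general weights, even in LO.

The purpose of this paper is to find the true cost of the weights. Write $u_+$ for the positive part of $u$, and define

$$\Lambda_T(v)=\sum_{j\ge0}\Big\|\Big(e-\frac{2^jv}{T}\Big)_+\Big\|_F,\qquad
\mathcal D(v^0,\bar v)=\min_{T>0}\Big\{\Lambda_T(v^0)+\Lambda_T(\bar v)+\frac{\|\bar v-v^0\|_F}{T}\Big\}. \tag{1.3}$$

The sum has finitely many nonzero terms. We prove the following results, all with absolute constants.

1. For every symmetric cone and all targets $v^0,\bar v$, at most $O(1+\mathcal D)$ full Newton steps lead from the center of $v^0$ to the region of quadratic convergence around the center of $\bar v$. For every such cone and pair of targets there is a problem on which every short-step method needs at least $\mathcal D/7-1$ steps (Theorems 5.1 and 6.1).

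2. Take any strictly feasible pair with gap $r\mu$, and let $\lambda_1\le\dots\le\lambda_r$ be the eigenvalues of its NT-scaled point. For $\epsilon\le r\mu/4$, the worst-case number of short steps needed to reach gap $\epsilon$ is
$$\Theta\Big(\sqrt r\log\frac{r\mu}{\epsilon}+\sum_{k=1}^r\frac1{\sqrt k}\log_+\frac{\sqrt\mu}{\lambda_k}\Big) \tag{1.4}$$
(Theorems 5.2 and 6.2).

3. The weighted path of $v^0$ can be followed with $\|v^0\|_F/\lambda_{\min}(v^0)$ in place of the factor before the logarithm in (1.2). On an explicit second-order cone program this factor, when large, is necessary even for long straight steps. So is $\mathcal D$, for long steps that preserve the order of the weights, if the least weights have sufficient multiplicity (Corollary 5.1 and Theorem 6.3).

For example, let $\bar v=e$ and $\kappa\ge2$. If $v^0$ has $k$ eigenvalues $1/\kappa$ and the others are $1$, then $\mathcal D=\Theta(\sqrt k\log\kappa)$, independently of $r$. If instead a single eigenvalue equals $\kappa\le\sqrt r$, then $\mathcal D=\Theta(\kappa)$. Thus the rank and the condition number do not determine the cost.

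Iterations are counted in exact arithmetic. The lower bounds concern only the stated classes of methods. Some restriction is needed, because one segment joins any two feasible pairs.

Section 2 collects the algebra. Section 3 introduces a norm adapted to (1.1) and the search directions. Section 4 gives the algorithm, which is analyzed in Sect. 5. The lower bounds are proved in Sect. 6, and Sect. 7 concludes.

## 2 Euclidean Jordan Algebra

Our general reference is [8]. We write $\|\cdot\|$ for the Frobenius norm, $\preceq$ for the order defined by $\mathcal K$, and $\lambda_1(u)\le\dots\le\lambda_r(u)$ for the eigenvalues of $u$. Put

$$L(u)h=u\circ h,\qquad P(z,u)=L(z)L(u)+L(u)L(z)-L(z\circ u),\qquad P(u)=P(u,u).$$

These operators are self-adjoint. We use the following standard facts.

- For every $u$, $P(u)\mathcal K\subseteq\mathcal K$, $P(u^2)=P(u)^2$, and $L(u^2)-L(u)^2$ is positive semidefinite.
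- For $x\in\operatorname{int}\mathcal K$, $L(x)$ is positive definite and $P(x)^{-1}L(x)=L(x^{-1})$.
- The commutator $C=L(z)L(u)-L(u)L(z)$ is a derivation, that is, $CL(g)-L(g)C=L(Cg)$.
- If $u\preceq z$, then $\lambda_k(u)\le\lambda_k(z)$ for all $k$ [10].
- The map $v\mapsto v\vee t:=te+(v-te)_+$ is the projection onto $te+\mathcal K$, so it is nonexpansive.

For $x\in\operatorname{int}\mathcal K$, the local norm $\|h\|_x=\|P(x^{-1/2})h\|$ satisfies

$$\pm h\preceq\|h\|_x\,x,\qquad \|h\|_{x'}\le\frac{\|h\|_x}{1-\|x'-x\|_x}\quad\text{if }\|x'-x\|_x<1. \tag{2.1}$$

**Lemma 2.1** (Theorem 4 in [21]) *If $x,s\in\operatorname{int}\mathcal K$, then $\lambda_1(P(x^{1/2})s)\ge\lambda_1(x\circ s)$. Equivalently, $s\succeq\lambda_1(x\circ s)\,x^{-1}$.*

**Lemma 2.2** *For $z,u\in\mathcal J$ and $C=L(z)L(u)-L(u)L(z)$,*

$$2L(u)L(z)L(u)+L(u^2\circ z)=2L(u\circ z)L(u)+L(u^2)L(z), \tag{2.2}$$

$$4C^2=L\big(2(z\circ u)^2-P(z)u^2-P(u)z^2\big)+P(z)P(u)+P(u)P(z)-2P(z\circ u). \tag{2.3}$$

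*Proof* The first identity is Proposition II.1.1 in [8]. By Macdonald's theorem [13], an identity in three variables that is linear in one of them holds in every Jordan algebra if it holds for the product $(zu+uz)/2$ in associative algebras. In such an algebra put $\Omega=zu-uz$. Then $4Ch=\Omega h-h\Omega$, so $16C^2h=2\Omega^2\circ h-2\Omega h\Omega$. Moreover,

$$\Omega^2=4(z\circ u)^2-2zu^2z-2uz^2u,\qquad \Omega h\Omega=4P(z\circ u)h-2zuhuz-2uzhzu.$$

Substitution gives (2.3). □

**Lemma 2.3** *Let $B$ be a symmetric bilinear map from a Euclidean space to a normed space. If $\|B(u,u)\|\le c|u|^2$ for all $u$, then $\|B(u,z)\|\le c|u||z|$.*

*Proof* For unit vectors, use $4B(u,z)=B(u+z,u+z)-B(u-z,u-z)$ and the parallelogram law. □

## 3 Weighted Centers and Search Directions

Differences of feasible pairs lie in $\mathcal T=\ker A\times(\ker A)^\perp$, which has the same dimension as $\mathcal J$. Fix a strictly feasible pair with $x\circ s=v^2$, where $v\in\operatorname{int}\mathcal K$, and put $\lambda=\lambda_1(v)$. Define

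$$\alpha(u)^2=\langle v^2,u^2\rangle,\qquad \beta(u)^2=\langle P(u)x,s\rangle,\qquad [u]^2=\alpha(u)^2+\beta(u)^2=2\langle x\circ u,s\circ u\rangle.$$

Since $\alpha(u)\ge\lambda\|u\|$, both $\alpha$ and $[\cdot]$ are Euclidean norms. Their inner products are $\langle v^2,u\circ z\rangle$ and

$$[u,z]=\langle x\circ u,s\circ z\rangle+\langle x\circ z,s\circ u\rangle.$$

Positivity of this form is the usual reason for nonsingularity of the linearization of (1.1) [17, 20]. We use it quantitatively. Let $[R]_*=\max\{\langle R,z\rangle:[z]\le1\}$, and for $d=(d_x,d_s)\in\mathcal T$ put

$$Md=s\circ d_x+x\circ d_s,\qquad |d|_v=[Md]_*/\lambda.$$

**Lemma 3.1** *The following hold.*

(i) *$\|x\circ u\|_x$ and $\|s\circ u\|_s$ are at most $[u]/(\sqrt2\lambda)$.*

(ii) *If $d\in\mathcal T$ and $d_x=x\circ u$, then $[u]\le2[Md]_*$. Moreover, $\|d_x\|_x$ and $\|d_s\|_s$ are at most $\sqrt2\,|d|_v$. In particular, $M:\mathcal T\to\mathcal J$ is bijective.*

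(iii) *$[v\circ h]_*\le\|h\|$ and $[h^2]_*\le\|h\|^2/\lambda$.*

*Proof* By Lemma 2.1,

$$2\|x\circ u\|_x^2=2\langle x\circ u,x^{-1}\circ u\rangle=\|u\|^2+\langle P(u)x,x^{-1}\rangle\le[u]^2/\lambda^2.$$

The definitions are symmetric in $x$ and $s$, so (i) follows. Next,

$$\langle u,Md\rangle=\tfrac12[u]^2+\langle d_x,d_s\rangle=\tfrac12[u]^2.$$

Together with (i) and the same argument for $d_s$, this gives (ii). Finally, $\|v\circ z\|^2\le\langle z,L(v^2)z\rangle=\alpha(z)^2$ and $\langle h^2,z\rangle\le\|h\|^2\|z\|$, which give (iii). □

Existence and uniqueness of weighted centers are known [17, 22]. We include the short proof that comes with our sensitivity bound.

**Lemma 3.2** *Every target has exactly one weighted center, and it depends smoothly on the target. Along a differentiable curve of targets,*

$$\max\{\|\dot x\|_x,\|\dot s\|_s\}\le2\sqrt2\,\|\dot v\|/\lambda_1(v). \tag{3.1}$$

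*Proof* Let $U$ be the set of strictly feasible pairs with $x\circ s\in\operatorname{int}\mathcal K$. By Lemma 3.1, the map $(x,s)\mapsto(x\circ s)^{1/2}$ is a local diffeomorphism on $U$. The equation $M(\dot x,\dot s)=2v\circ\dot v$ gives (3.1) for every local lift of a target curve.

By (2.1) and (3.1), a lift of a target segment stays in a compact subset of $U$, so it extends over the whole segment. The target $e$ has exactly one center, the point of the central path with $s=x^{-1}$. Lifting the segment between $e$ and $v$ in the two directions gives existence and uniqueness. □

At a feasible pair $(x,s)$, our direction toward the target $v$ is the Newton direction for (1.1), as in Alizadeh, Haeberly and Overton [1]:

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\circ\Delta x+x\circ\Delta s=v^2-x\circ s. \tag{3.2}$$

Monteiro [16] proved polynomial convergence of this direction near the semidefinite central path. We need an analysis that is uniform over all targets.

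## 4 A Target-Following Algorithm

Let $(x_v,s_v)$ be the center of $v$, and let $|\cdot|_v$ be the norm defined at that center. For a feasible pair we use the proximity measure

$$\delta(x,s;v)=|(x-x_v,s-s_v)|_v.$$

The algorithm does not have to evaluate it. The length of a target curve $\gamma$ is

$$\ell(\gamma)=\int\frac{\|\dot\gamma(t)\|}{\lambda_1(\gamma(t))}\,dt.$$

This is the infinitesimal form of the measure in [11, 12]. It is also the quasihyperbolic length [9] of $\gamma$ in $\operatorname{int}\mathcal K$.

> **Algorithm 1**
>
> **Input:** parameters $\theta=1/1000$ and $\tau=1/600$; a polygonal target curve $\gamma$ from $v^0$ to $\bar v$; a feasible pair with $\delta(x,s;v^0)\le\tau$.
>
> $v:=v^0$;
>
> **while** the end of $\gamma$ has not been reached
>
> &emsp; advance $v$ along $\gamma$ by length $\log(1+\theta)$, or to the end if that is nearer;
>
> &emsp; solve (3.2) and set $(x,s):=(x+\Delta x,s+\Delta s)$;
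>
> **endwhile**

Our default curve raises the small eigenvalues to a level $T$, moves across, and lowers them again. Raising the small weights is the centering device of [11, 14]. Here the level is chosen to balance the three costs.

Precisely, let $T$ attain the minimum in (1.3). Let $\gamma^*$ be the polygon with successive vertices

$$v^0,\ \dots,\ v^0\vee\tfrac T4,\ v^0\vee\tfrac T2,\ v^0\vee T,\quad \bar v\vee T,\ \bar v\vee\tfrac T2,\ \bar v\vee\tfrac T4,\ \dots,\ \bar v.$$

It has finitely many distinct vertices and does not depend on $A$, $b$ or $c$.

**Lemma 4.1** *For every $T>0$, the above polygon from $v$ to $v\vee T$ has length at most $2\Lambda_T(v)$. Consequently, $\ell(\gamma^*)\le2\mathcal D(v^0,\bar v)$.*

*Proof* The side from $v\vee(t/2)$ to $v\vee t$ has Euclidean length at most $\|(te-v)_+\|$, and $\lambda_1\ge t/2$ on it. Summing over $t=2^{-j}T$ proves the first claim. The middle side of $\gamma^*$ has Euclidean length at most $\|\bar v-v^0\|$, and $\lambda_1\ge T$ on it. □

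Following [19], we call a step between strictly feasible pairs *short* if

$$\|x'-x\|_x\le\tfrac12,\qquad \|s'-s\|_s\le\tfrac12.$$

Any other fixed radius below $1$ would change only the constants.

## 5 Analysis of the Algorithm

### 5.1 The Second-Order Term

In this subsection $(x,s)$ is the center of $v$. We show that the nonlinearity of (1.1) is bounded by an absolute constant in the norms of Sect. 3. Dividing $x,s,v$ by $\lambda$, we may assume $\lambda=1$. For an operator $E$ write $\omega(E)=\langle s,Ex\rangle$. Then

$$\omega(L(h))=\langle v^2,h\rangle,\qquad \omega\big(L(u)L(z)+L(z)L(u)\big)=[u,z].$$

**Lemma 5.1** *Let $\lambda=1$. For all $u,z$,*

$$\langle P(u)x,P(z)s\rangle\le\beta(u)^2\beta(z)^2,\qquad \alpha(u\circ z)\le\alpha(u)\alpha(z),\qquad [u\circ z]\le[u][z], \tag{5.1}$$

$$|\omega(L(u)L(z)L(u))|\le\tfrac54[u]^2[z]. \tag{5.2}$$

*Proof* Every $h\in\mathcal K$ satisfies $h\preceq\langle h,x^{-1}\rangle x\preceq\langle h,s\rangle x$. Hence $P(u)x\preceq\beta(u)^2x$. Pairing with $P(z)s\in\mathcal K$ gives the first inequality. In particular, $\beta(u^2)\le\beta(u)^2$.

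From $u^4\preceq\|u\|^2u^2$ we get $\alpha(u^2)\le\alpha(u)^2$, and therefore $[u^2]\le[u]^2$. Lemma 2.3 now completes (5.1).

Average (2.2) with its adjoint and apply $\omega$. This gives

$$2\omega(L(u)L(z)L(u))=[u\circ z,u]+\tfrac12[u^2,z]-\langle v^2,u^2\circ z\rangle.$$

The Cauchy-Schwarz inequality and (5.1) yield (5.2). □

The next lemma controls the failure of commutativity.

**Lemma 5.2** *Let $\lambda=1$, and let $g$ solve $x\circ g=z\circ(x\circ u)$. Then $[g]\le\frac{10}3[z][u]$.*

*Proof* Assume $[u]=[z]=1$, and let $C=L(z)L(u)-L(u)L(z)$. Since $2L(z)L(u)=L(z\circ u)+P(z,u)+C$, we have

$$2g=z\circ u+g_1+g_2,\qquad\text{where}\quad x\circ g_1=P(z,u)x,\quad x\circ g_2=Cx.$$

First let $h$ be arbitrary and let $x\circ f=P(h)x\in\mathcal K$. By (2.1) and Lemma 3.1(i),

$$[f]^2=2\langle P(h)x,s\circ f\rangle\le2\|s\circ f\|_s\,\beta(h)^2\le\sqrt2\,[f][h]^2.$$

Lemma 2.3 therefore gives $[g_1]\le\sqrt2$.

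Next, $(L(g_2)-C)x=0$. Since $C$ is a derivation,

$$0=\omega\big((L(g_2)+C)(L(g_2)-C)\big)=\tfrac12[g_2]^2-\omega(C^2)+\langle v^2,Cg_2\rangle.$$

By (5.1),

$$|\langle v^2,Cg_2\rangle|\le\alpha(z)\alpha(u\circ g_2)+\alpha(u)\alpha(z\circ g_2)\le2[g_2].$$

Apply $\omega$ to (2.3). The three terms with a minus sign contribute nonpositive amounts, so

$$4\omega(C^2)\le2\alpha(z)^2\alpha(u)^2+2\beta(z)^2\beta(u)^2\le2.$$

Thus $[g_2]^2\le1+4[g_2]$, and $[g_2]\le2+\sqrt5$. Altogether, $2[g]\le3+\sqrt2+\sqrt5<20/3$. □

For $d,d'\in\mathcal T$ define $B(d,d')=\frac12(d_x\circ d_s'+d_x'\circ d_s)$.

**Lemma 5.3** *For every target $v$ and all $d,d'\in\mathcal T$,*

$$|M^{-1}B(d,d')|_v\le25\,|d|_v\,|d'|_v.$$

*Proof* The assertion is unchanged when $x,s,v,d,d'$ are divided by $\lambda$, so let $\lambda=1$. By Lemma 2.3 it suffices to treat $d'=d$ with $[Md]_*=1$.

Write $d_x=x\circ u$, so that $[u]\le2$. Let $[z]\le1$ and take $g$ as in Lemma 5.2. Then $[g]\le20/3$, and

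$$\begin{aligned}
\langle z,d_x\circ d_s\rangle&=\langle x\circ g,d_s\rangle=\langle g,Md\rangle-\langle s\circ g,x\circ u\rangle\\
&=\langle g,Md\rangle-[g,u]+\omega(L(u)L(z)L(u))\\
&\le\tfrac{20}3+\tfrac{40}3+5=25.
\end{aligned}$$

Maximizing over $z$ proves the lemma. □

### 5.2 Feasibility and Effect on the Proximity Measure

**Lemma 5.4** *Let $\delta=\delta(x,s;v)\le1/150$. Then (3.2) determines $(\Delta x,\Delta s)$ uniquely. The full step is strictly feasible and short, and*

$$\delta(x^+,s^+;v)\le\tfrac{75}2\,\delta^2\le\delta/4.$$

*Proof* Put $d=(x-x_v,s-s_v)$ and $\Delta=(\Delta x,\Delta s)$. With $M$ taken at the center, (3.2) reads

$$M\Delta+2B(d,\Delta)=-Md-B(d,d),\qquad \Delta\in\mathcal T.$$

By Lemma 5.3, the operator $2M^{-1}B(d,\cdot)$ has norm at most $50\delta\le1/3$. Hence the solution exists and is unique. The new error $d^+=d+\Delta$ satisfies

$$d^++2M^{-1}B(d,d^+)=M^{-1}B(d,d),$$

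so $|d^+|_v\le25\delta^2/(1-50\delta)$.

By Lemma 3.1(ii), the components of $d$ and $d^+$ have local norm less than $1/100$ at the center. Strict feasibility and shortness follow from (2.1). □

### 5.3 Updating the Target

**Lemma 5.5** *Let $\|v'-v\|\le\theta\lambda_1(v)$, where $\theta=1/1000$. Then*

$$\delta(x,s;v')\le\tfrac65\big(\delta(x,s;v)+3\theta\big).$$

*Proof* Put $h=v'-v$ and $\lambda=\lambda_1(v)$. For $0\le t\le1$, let $f(t)\in\mathcal T$ be the center of $v+th$ minus the center of $v$. Then

$$Mf+B(f,f)=2t\,v\circ h+t^2h^2.$$

Lemmas 3.1(iii) and 5.3 give $|f|_v\le2\theta+\theta^2+25|f|_v^2$. This excludes $|f|_v=3\theta$. Since $f$ is continuous and $f(0)=0$, we obtain $|f(1)|_v<3\theta$.

We now compare the two norms, using primes for objects at the center of $v'$. By Lemma 3.1(ii),

$$x_{v'}\succeq(1-5\theta)x_v,\qquad s_{v'}\succeq(1-5\theta)s_v,$$

so $\beta'(u)\ge(1-5\theta)\beta(u)$. Also, $\alpha(u)=\langle v,L(u^2)v\rangle^{1/2}$ is a seminorm as a function of $v$, and so

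$$\alpha'(u)\ge\alpha(u)-\|h\|\|u\|\ge(1-\theta)\alpha(u).$$

Finally, $\lambda'\ge(1-\theta)\lambda$ and $M'd=Md+2B(f(1),d)$. Hence every $d\in\mathcal T$ satisfies

$$|d|_{v'}\le\frac{1+150\theta}{(1-5\theta)(1-\theta)}\,|d|_v\le\tfrac65|d|_v.$$

The triangle inequality finishes the proof. □

### 5.4 Complexity Bounds

**Theorem 5.1** *Algorithm 1 takes at most $\lceil1001\,\ell(\gamma)\rceil$ full Newton steps. All are strictly feasible and short, and the final pair satisfies $\delta(x,s;\bar v)\le\tau$. For $\gamma=\gamma^*$, the number of steps is at most*

$$\lceil2002\,\mathcal D(v^0,\bar v)\rceil.$$

*Further steps toward $\bar v$ converge quadratically to its center.*

*Proof* The function $\lambda_1$ is $1$-Lipschitz. Hence an arc of Euclidean length $E$ starting at $v$ has $\ell\ge\log(1+E/\lambda_1(v))$. Every update therefore meets the hypothesis of Lemma 5.5.

If $\delta\le\tau$ before the update, then $\delta\le\frac65(\tau+3\theta)<1/150$ after it. Lemma 5.4 restores $\delta\le\tau$. The counts follow from $\log(1+\theta)\ge1/1001$ and Lemma 4.1. □

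By (2.1) and Lemma 3.1(ii), a pair with $\delta(x,s;\bar v)\le\tau$ has gap at most $2\|\bar v\|^2$. Taking $\gamma$ on the ray through $v^0$ gives the following bound for the weighted path.

**Corollary 5.1** *For $\epsilon\le\|v^0\|^2$, the weighted path can be followed from the center of $v^0$ to gap $\epsilon$ in*

$$O\Big(\frac{\|v^0\|}{\lambda_1(v^0)}\log\frac{2\|v^0\|^2}{\epsilon}\Big)$$

*full Newton steps.*

We turn to arbitrary starting pairs. Put

$$S_T(v)=\sum_{k=1}^rk^{-1/2}\log_+\frac T{\lambda_k(v)}.$$

**Lemma 5.6** *One has $\frac13S_{T/2}(v)\le\Lambda_T(v)\le\sqrt r+\frac32S_T(v)$.*

*Proof* Let $n(t)$ count the eigenvalues of $v$ that are at most $t$. Then

$$I_T:=\int_0^T\sqrt{n(t)}\,\frac{dt}t=\sum_k(\sqrt k-\sqrt{k-1})\log_+\frac T{\lambda_k(v)}$$

lies between $S_T/2$ and $S_T$. Also,

$$\tfrac12\sqrt{n(t/2)}\le\|(e-v/t)_+\|\le\sqrt{n(t)}.$$

Comparing sums with integrals gives $I_{T/2}/(2\log2)\le\Lambda_T(v)\le\sqrt r+I_T/\log2$. □

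Let $(x^0,s^0)$ be strictly feasible, and let $w$ be its NT scaling point [18], so that $x^0=P(w)s^0$. The change of variables

$$(x,s)\mapsto(P(w)^{-1/2}x,\ P(w)^{1/2}s)$$

preserves the cone, the gap and the local norms. After this single scaling we have $x^0=s^0=v^0$, and the starting pair is exactly the center of $v^0$. With $r\mu=\|v^0\|^2$, define

$$\mathcal E(v^0,\epsilon)=\sqrt r\log\frac{r\mu}\epsilon+S_{\sqrt\mu}(v^0).$$

This is the quantity in (1.4).

**Theorem 5.2** *From any strictly feasible pair, and for $0<\epsilon\le r\mu/4$, a strictly feasible pair with gap at most $\epsilon$ is reached in $O(\mathcal E(v^0,\epsilon))$ short full Newton steps.*

*Proof* Put $T=\sqrt\mu$. Follow the polygon from $v^0$ to $v^0\vee T$, then the segment to $Te$, and then the segment to $\sqrt{\epsilon/(2r)}\,e$. The three lengths are at most

$$2\Lambda_T(v^0),\qquad \|v^0\|/T=\sqrt r,\qquad \tfrac12\sqrt r\log(2r\mu/\epsilon).$$

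Apply Lemma 5.6 and Theorem 5.1. □

## 6 Lower Bounds

### 6.1 Short Steps

The *barrier length* of a curve in $\operatorname{int}\mathcal K$ is $\int\|\dot x\|_x\,dt$. By (2.1), each component of a short step has barrier length at most $\log2$. In this subsection the directions are arbitrary and may be chosen with full knowledge of the problem.

**Lemma 6.1** *Let $x\in\operatorname{int}\mathcal K$, $x\preceq v$ and $x'\succeq Te$. Then the segment from $x$ to $x'$ has barrier length at least $\Lambda_T(v)/2$.*

*Proof* Let $\rho_1\ge\dots\ge\rho_r$ be the eigenvalues of $P(x^{-1/2})x'$. This element dominates $Tx^{-1}$, so $\rho_k\ge T/\lambda_k(x)\ge T/\lambda_k(v)$. The barrier length is

$$\int_0^1\Big(\sum_k\phi_k(t)^2\Big)^{1/2}dt,\qquad \phi_k(t)=\frac{\rho_k-1}{1+t(\rho_k-1)}.$$

If $\lambda_k(v)<T$, then $\phi_k$ is positive and decreasing, and

$$t\phi_k(t)=1-\frac1{1+t(\rho_k-1)}\ge1-\frac{\lambda_k(v)}{tT}.$$

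Thus the interval $[2^{-j-1},2^{-j}]$ contributes at least $\frac12\|(e-2^jv/T)_+\|$. Sum over $j$. □

**Theorem 6.1** *For every symmetric cone and all targets $v^0,\bar v$, there is a strictly feasible problem with the following property. Every piecewise smooth curve of strictly feasible pairs joining the two centers has primal or dual barrier length at least $\mathcal D(v^0,\bar v)/10$.*

*Consequently, at least $\mathcal D(v^0,\bar v)/7-1$ short steps are needed to pass from the center of $v^0$ to a pair within one short step of the center of $\bar v$.*

*Proof* Assume $v^0\ne\bar v$. For $T>0$ define

$$s^0=v^0\vee T,\qquad x^0=(v^0)^2\circ(s^0)^{-1},\qquad \bar x=\bar v\vee T,\qquad \bar s=\bar v^2\circ\bar x^{-1}.$$

Then $x^0\circ s^0=(v^0)^2$ and $\bar x\circ\bar s=\bar v^2$. Moreover, $x^0\preceq v^0$ and $\bar s\preceq\bar v$.

The function $T\mapsto\langle\bar x-x^0,\bar s-s^0\rangle$ is continuous. It equals $\|\bar v-v^0\|^2$ for small $T$ and tends to $-\infty$ as $T\to\infty$. Fix a zero $T$, and put $\Lambda=\Lambda_T(v^0)+\Lambda_T(\bar v)$.

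Write

$$\bar x-x^0=\bar v-v^0+h_1,\qquad \bar s-s^0=\bar v-v^0+h_2.$$

Since $0\le t-t^2/T\le T-t$ for $0\le t\le T$, both $h_i$ have norm at most

$$\|(Te-v^0)_+\|+\|(Te-\bar v)_+\|\le T\Lambda.$$

Orthogonality gives $\|2(\bar v-v^0)+h_1+h_2\|=\|h_1-h_2\|$. Therefore

$$2\|\bar v-v^0\|\le\|h_1+h_2\|+\|h_1-h_2\|\le2\sqrt2\,T\Lambda.$$

It follows that

$$\mathcal D(v^0,\bar v)\le(1+\sqrt2)\Lambda\le5\max\{\Lambda_T(v^0),\Lambda_T(\bar v)\}.$$

Suppose the maximum is $\Lambda_T(v^0)$. Choose $A$ with $\ker A=\mathbb R(\bar x-x^0)$, and put $b=Ax^0$ and $c=s^0$. Both pairs are strictly feasible, so they are the two centers. The primal feasible set lies on a line. Hence the primal component of every joining curve covers the segment from $x^0$ to $\bar x$. By Lemma 6.1, its barrier length is at least $\Lambda_T(v^0)/2\ge\mathcal D/10$.

Otherwise, choose $(\ker A)^\perp=\mathbb R(\bar s-s^0)$ and argue in the same way with the dual segment from $\bar s$ to $s^0$. The last assertion follows from $10\log2<7$. □

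**Remark 6.1** By (3.1) and Theorem 6.1, every target curve from $v^0$ to $\bar v$ has length at least $\mathcal D/29$. With Lemma 4.1, this shows that $\mathcal D$ is the quasihyperbolic distance between the targets, up to absolute constants. The proximity measure of [11, 12] thus generates the metric of worst-case short-step complexity.

**Theorem 6.2** *Let $\mathcal K$ be any symmetric cone, and let $x^0,s^0\in\operatorname{int}\mathcal K$ have NT-scaled point $v^0$ and gap $r\mu$. Let $0<\epsilon\le r\mu/4$. There is a problem for which $(x^0,s^0)$ is feasible and every sequence of short steps from it to a pair with gap at most $\epsilon$ has at least $\mathcal E(v^0,\epsilon)/6$ steps.*

*Proof* Scale so that $x^0=s^0=v^0$. We consider two problems with $b=Av^0$, $c=v^0$ and $\ker A=\mathbb Rh$. Their primal points have the form $x(t)=v^0+th$, and every dual feasible $s$ satisfies $\langle h,s\rangle=\langle h,v^0\rangle$.

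First take $h=\frac\mu2(v^0)^{-1}-v^0$. Since $x(1)\in\mathcal K$,

$$\langle x(t),s\rangle\ge\langle x(t)-x(1),s\rangle=(1-t)r\mu/2.$$

Thus the method must reach $t\ge1/2$. The arithmetic-geometric mean inequality gives $x(1/2)\succeq\sqrt{\mu/2}\,e$. By Lemmas 6.1 and 5.6, the primal barrier length is at least

$$\ell_1=\tfrac16S_{\sqrt{\mu/8}}(v^0).$$

Next take $h=-v^0$. The gap is $(1-t)r\mu$, so the primal barrier length is at least $\ell_2=\sqrt r\log(r\mu/\epsilon)$.

Since $\sum_kk^{-1/2}\le2\sqrt r$ and $\ell_2\ge\sqrt r\log4$,

$$S_{\sqrt\mu}(v^0)\le6\ell_1+\sqrt r\log8\le6\ell_1+\tfrac32\ell_2.$$

Hence $\mathcal E\le\frac{17}2\max\{\ell_1,\ell_2\}$. As $\frac{17}2\log2<6$, one of the two problems has the required property. □

### 6.2 Long Steps

The problems above have a one-dimensional primal or dual feasible set, so a line search handles them easily. We now give a problem on which long steps do not help, under conditions that describe path-following.

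Let $\mathcal J=\mathcal J_0\times\mathbb R^n$, where $\mathcal J_0$ is the rank-two algebra of triples $(p,q,\xi)\in\mathbb R\times\mathbb R\times\mathbb R^n$ with product

$$(p,q,\xi)\circ(p',q',\xi')=\Big(pp'+\xi^T\xi',\ qq'+\xi^T\xi',\ \tfrac{p+q}2\xi'+\tfrac{p'+q'}2\xi\Big).$$

Its identity is $e_0=(1,1,0)$, its trace is $p+q$, and its cone is the second-order cone $\{p,q\ge0,\ pq\ge\|\xi\|^2\}$. Take as primal and dual affine spaces

$$x=\big((p,1,\xi),\ \sqrt2\,\xi\big),\qquad s=\big((1,q,-\zeta),\ \sqrt2\,\zeta\big). \tag{6.1}$$

Their direction spaces are orthogonal complements. The primal problem is $\min\{p:p\ge\|\xi\|^2,\ \xi\ge0\}$.

The gap is $p+q$, and the scalar complementary products are $x_is_i=2\xi_i\zeta_i$. The second-order cone contributes to the gap the amount

$$G=(p-\|\xi\|^2)+(q-\|\zeta\|^2)+\|\xi-\zeta\|^2.$$

The center of the target $(a_0e_0,a)$ has $\xi=\zeta=a/\sqrt2$ and $p=q=a_0^2+\|\xi\|^2$. There $G=2a_0^2$.

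**Theorem 6.3** *Consider a polygon of strictly feasible pairs of (6.1) that has $N\ge1$ sides and starts at the center of $v^0=(a_0e_0,a)$.*

(i) *Let $\chi\ge1$, and suppose that $\eta:=\sqrt2\,\chi a_0/\|v^0\|\le1/2$. If $G\le\eta^2\langle x,s\rangle$ along the polygon and the final gap is at most $\epsilon$, then*

$$N\ge\frac1{6\eta}\log\frac{3\|v^0\|^2}{4\epsilon}.$$

(ii) *Let $\chi\ge2$, and let the polygon end at the center of $\bar v=(\bar a_0e_0,\bar a)$. Suppose that $a_0=\min_ia_i$ and $\bar a_0=\min_i\bar a_i$, each minimum being attained at least $64\chi^2$ times. If $G\le\chi^2\min_ix_is_i$ along the polygon, then*

$$N\ge\frac{\mathcal D(v^0,\bar v)}{25\chi}.$$

*Proof* Put $\pi=(\xi+\zeta)/\sqrt2$. Then $x_is_i\le\pi_i^2$ and

$$\langle x,s\rangle-G\le\|\pi\|^2\le\langle x,s\rangle.$$

At the center of $(a_0e_0,a)$ we have $\pi=a$.

At the midpoint of a side, $p-\|\xi\|^2$ equals the average of its end values plus $\|\Delta\xi\|^2/4$. The same holds for $q-\|\zeta\|^2$ with $\Delta\zeta$. Hence

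$$\|\Delta\pi\|\le2\sqrt{G^{\rm mid}}. \tag{6.2}$$

(i) Put $\eta'=\eta/\sqrt{1-\eta^2}$. By (6.2), $\|\Delta\pi\|\le2\eta'\|\pi^{\rm mid}\|$. A side therefore decreases $\log\|\pi\|$ by at most $\log\frac{1+\eta'}{1-\eta'}\le3\eta$. Initially $\|\pi\|^2\ge\frac34\|v^0\|^2$, and finally $\|\pi\|^2\le\epsilon$. This proves (i).

(ii) For each side let $m=\min_i\pi_i^{\rm mid}$. By (6.2), $\|\Delta\pi\|\le2\chi m$. Each endpoint thus has at most $4\chi^2$ coordinates of $\pi$ below $m/2$. Let $2T$ be the largest value of $m$ over all sides, and define

$$\Psi(\pi)=\sum_{j\ge0}\Big(\big\|(\mathbf 1-2^j\pi/T)_+\big\|-2\chi\Big)_+.$$

On a given side, the terms with $2^{-j}T\le m/2$ vanish at both endpoints. Each other term changes by at most $2\chi m\,2^j/T$, and these amounts sum to at most $8\chi$. On a side with $m=2T$, the whole sum vanishes at both endpoints. Consequently,

$$\Psi(a)+\Psi(\bar a)\le8\chi N,\qquad \|a-\bar a\|/T\le4\chi N.$$

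By the multiplicity assumption, every nonzero term of $\Lambda_T(a)$ except the last is at least $4\chi$. Hence $\Lambda_T(a)\le2\Psi(a)+2\chi$, and likewise for $\bar a$. We obtain

$$\Lambda_T(a)+\Lambda_T(\bar a)+\|a-\bar a\|/T\le24\chi N.$$

It remains to include the two eigenvalues in $\mathcal J_0$. The multiplicities are at least $256$, which also gives $\|a-\bar a\|^2\ge256(a_0-\bar a_0)^2$. Each term therefore grows by a factor of at most $(1+2/256)^{1/2}<25/24$. □

**Remark 6.2** The condition in (i) says that the share of the gap carried by the second-order cone is at most $\chi^2$ times its share on the weighted path. It therefore covers fixed wide neighborhoods of that path. When $a_0=\lambda_1(v^0)$ and $\chi$ is fixed, the bound matches Corollary 5.1 for $\epsilon\le\|v^0\|^2/2$. If moreover all $a_i$ are equal, it has the order (1.2).

The condition on $G$ in (ii) holds, for a suitable constant $\chi$, in a fixed wide neighborhood of any target curve along which the second-order cone keeps the least weight. The curve $\gamma^*$ is of this kind.

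## 7 Conclusion

We have shown that the worst-case short-step cost of changing weights over a symmetric cone is given by (1.3), up to absolute constants. Full Newton steps along a target curve chosen without looking at the problem data attain this cost. The price of a noncentral start is the additive term in (1.4), which depends on the whole spectrum of the scaled point. The multiplicative factor in (1.2) is the price of staying near the weighted path.

Our long-step bounds use a second-order cone and restrict the weights along the trajectory. They do not cover methods that adaptively move weight to difficult constraints or that step along curved arcs. The exact dependence on the starting spectrum for such methods is left open.
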